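# Accelerated Federated Gradient Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning fits one model to data that stay with the clients, and in many applications this model should be sparse in a dictionary. The FedGradMP algorithm of Jeong, Needell and Qin converges linearly for this problem. However, its guarantee requires every client to have restricted condition number below 2, and it leaves an error determined by client heterogeneity. We propose an accelerated method, AccFedGradMP, that removes both restrictions. Suppose that only the global objective is restricted $\mu$-strongly convex and $L$-smooth, at sparsity order $O(\kappa\tau)$, where $\kappa=L/\mu$ is arbitrary and $\tau$ is the target sparsity. Let $\delta\in[\mu,L]$ bound the difference in curvature between this objective and a surrogate held by the server. In $O(\sqrt{\delta/\mu}\,\log(1/\epsilon))$ rounds, the method finds a $\tau$-sparse model that is accurate up to the centralized statistical bias. It also finds an $O(\kappa\tau)$-sparse model whose objective value is at most $\epsilon$ above the best $\tau$-sparse value. These results hold for every dictionary and for constant-factor approximate projections. Even on one machine with the standard basis, they reduce the best gradient complexity known to us at this sparsity from $O(\kappa\log(1/\epsilon))$ to $O(\sqrt\kappa\log(1/\epsilon))$. We extend them to compressed messages, mini-batches and client sampling.

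## I. Introduction

In federated learning (FL), a server and many clients minimize an average of local losses without pooling their data [2]. Communication is usually the scarce resource, and the local losses can be very different. When the model has more parameters than a client has samples, structure such as sparsity or low rank is needed as well. It can be encouraged by a convex penalty [3], [4] or enforced by thresholding [5].

Jeong, Needell and Qin [1] introduced FedGradMP, a thresholding method for models that are sparse in a general dictionary. Each client runs gradient matching pursuit on its own loss, and the server averages and prunes the results. Their main theorem [1, Theorem 5] gives linear convergence to a neighborhood of the solution $x^*$. It has two limitations.

The first concerns conditioning. Let $\kappa_i$ be the restricted condition number of client $i$. The theorem needs $\kappa_i<2$. With exact projections, its contraction factor for that client is at least $8\kappa_i(\kappa_i-1)/(2-\kappa_i)$, which is below one only if $\kappa_i<1.11$.

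The second concerns heterogeneity. The radius of the neighborhood depends on the individual gradients $\nabla f_i(x^*)$, even when they cancel. This is a property of the algorithm itself. In $\mathbb R^2$, take sparsity one and two equally weighted losses $\frac12\|x-(1,\pm2)\|_2^2$. The clients always return $(0,\pm2)$, so FedGradMP stays at the origin, although the solution is $(1,0)$.

For the standard basis and for low rank, both limitations can be avoided by running a centralized method on aggregated gradients. Iterative hard thresholding (IHT) then needs sparsity $O(\kappa^2\tau)$ [6]. Liu and Barber [7] and Axiotis and Sviridenko [8], [9] reduced this to $O(\kappa\tau)$. Lin, Mirrokni and Woodruff [10] recently showed that this exponent of $\kappa$ is optimal under a complexity hypothesis. The fastest of these methods take $O(\kappa\log(1/\epsilon))$ gradient evaluations, each of which costs a round of communication, and their analyses do not cover general dictionaries.

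### A. Contributions

Our results are the following.

- We propose AccFedGradMP and prove linear convergence for any restricted condition number and any dictionary (Theorem 4). No client loss has to be restricted strongly convex. With exact aggregation, the residual error involves only the global gradient at $x^*$.

- The method needs $O(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds, where $\delta\le L$, and keeps all iterates $O(\kappa\tau)$-sparse. It reaches the best $\tau$-sparse objective value with no residual term (Corollary 5). To our knowledge, it is the first method for general restricted strongly convex and smooth objectives that combines an accelerated rate with this sparsity, even in the centralized case. Both orders match known lower bounds, in the senses described in Section IV-D.

- The rate is preserved when each message has length logarithmic in the dictionary size, when mini-batches have a fixed size, and when clients are sampled (Theorems 6 and 7).

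**Table I.** Comparison with related methods. Centralized methods are charged one round per gradient, and the factor $\log(1/\epsilon)$ is omitted.

| Method | Structure | Curvature required of | Sparsity order | Rounds | Heterogeneity error |
|---|---|---|---|---|---|
| FedGradMP [1] | any dictionary | each client, $\kappa_i$ near 1 | $4\tau$ | $O(1)$ | yes |
| IHT [6] | coordinates, rank | global loss | $O(\kappa^2\tau)$ | $O(\kappa)$ | no |
| Reciprocal thresholding [7] | coordinates, rank | global loss | $O(\kappa\tau)$ | $O(\kappa)$ | no |
| Regularized IHT [9] | coordinates | global loss | $O(\kappa\tau)$ | $O(\kappa)$ | no |
| Gradient sliding [18] | none | global loss, on all of $\mathbb R^n$ | dense | $O(\sqrt{\delta/\mu})$ | no |
| AccFedGradMP | any dictionary | global loss | $O(\kappa\tau)$ | $O(\sqrt{\delta/\mu})$ | no |

### B. Further related works

Momentum for IHT was analyzed in [11] under restrictions on the condition number. Rates with a $\sqrt\kappa$ dependence are known for $\ell_1$ formulations of sparse linear regression, on one machine [12] and over networks [13]. They do not give the guarantee of Corollary 5. In FL, Meinhardt et al. [19] show that a naive combination of pruning and acceleration fails.

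Using one machine's loss as a surrogate for the global loss goes back at least to [14]. The sparse estimators of [15], [16] do this when the difference in curvature is small compared with $\mu$. Without sparsity constraints, the optimal number of rounds is of order $\sqrt{\delta/\mu}\log(1/\epsilon)$ [17], [18].

Our construction uses several existing ideas. The outer loop adapts the accelerated extragradient scheme of Kovalev et al. [18], written in the contracting form of [20]. The inner loop is a relaxed greedy algorithm [21] with a dual certificate in the spirit of [22]. Placing such a loop inside an accelerated method is the idea behind conditional gradient sliding [23]; see also [24]. Head and tail approximations come from [25], and the weighted telescoping in Corollary 5 is of the kind used in [7].

The new ingredient is Lemma 1 together with its use in Lemma 2. It replaces an exact proximal step by a sparse one that is valid against sparse comparison vectors. It needs no constraint set, tolerates any constant-factor projection, and controls the atomic norm of its own output.

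### C. Organization

Section II states the problem and the assumptions. Section III presents the algorithm and proves the main theorem. Section IV covers compressed messages, client sampling, the well-conditioned case and optimality. Section V concludes, and the Appendix contains the remaining proofs. The paper is theoretical and reports no experiments.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and $C$ for absolute constants. For a differentiable function $h$, let
$$\ell_h(x;y)=h(y)+\langle\nabla h(y),x-y\rangle,\qquad \mathcal B_h(x,y)=h(x)-\ell_h(x;y).$$

## II. Sparse Federated Learning

There are $N$ clients with differentiable losses $f_i:\mathbb R^n\to\mathbb R$ and weights $p_i\ge0$ that sum to one. A dictionary $\mathcal A\subset\mathbb R^n$ is a set of atoms. It may be coherent or infinite; for example, rank-one matrices give the low-rank model. A vector is *$k$-sparse* if it is a linear combination of at most $k$ atoms. The problem is
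$$\min_x\ f(x)=\sum_{i=1}^Np_if_i(x)\quad\text{subject to $x$ being $\tau$-sparse}.\tag{1}$$
Throughout, $x^*$ is **any** fixed $\tau$-sparse vector. It may be a solution of (1) or the true parameter of a statistical model.

For a finite set $\Omega$ of atoms, let $P_\Omega$ be the orthogonal projection onto its span. Define
$$\|g\|_*=\sup_{|\Omega|\le2\tau}\|P_\Omega g\|,\qquad \|x\|_\circ=\inf\Big\{\sum_j\|x_j\|:\ x=\sum_jx_j,\ \text{each $x_j$ is $2\tau$-sparse}\Big\}.$$
The first is a seminorm. The second is a norm on the span of $\mathcal A$, and for the standard basis it is the support norm of [26]. Directly from the definitions,
$$|\langle g,x\rangle|\le\|g\|_*\|x\|_\circ,\qquad\text{and}\qquad \|u\|_\circ=\|u\|\ \text{ if $u$ is $2\tau$-sparse}.\tag{2}$$

We access the dictionary through two deterministic approximate projections, with parameters $\alpha\in(0,1]$ and $\eta\ge1$.

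- $\mathrm{head}(g)$ returns a set $\Gamma$ of at most $2\tau$ atoms with $\|P_\Gamma g\|\ge\alpha\|g\|_*$.
- $\mathrm{prune}(y)$ returns a $\tau$-sparse vector with $\|\mathrm{prune}(y)-y\|\le\eta\|x-y\|$ for every $\tau$-sparse $x$.

Exact projections have $\alpha=\eta=1$. By the triangle inequality,
$$\|\mathrm{prune}(y)-x^*\|\le(1+\eta)\|y-x^*\|.\tag{3}$$
We set $c=(1+\eta)^2/\alpha^4\ge4$.

**Assumption 1 (Restricted strong convexity and smoothness of order $s$).** There are $0<\mu\le L$ such that, whenever $x$ and $y$ lie in the span of a common set of at most $s$ atoms,
$$\tfrac\mu2\|x-y\|^2\le\mathcal B_f(x,y)\le\tfrac L2\|x-y\|^2.$$
We write $\kappa=L/\mu$.

**Assumption 2 (Surrogate).** The server holds a differentiable function $\phi$ such that, for some $\delta\in[\mu,L]$ and the same pairs $x,y$,
$$|\mathcal B_{f-\phi}(x,y)|\le\tfrac\delta2\|x-y\|^2.$$

*Remark 1.* Assumption 1 follows by averaging from the client-wise Assumptions 1 and 2 of [1] at order $s$. It does not require $f$ to be convex on $\mathbb R^n$. Assumption 2 is no further restriction, since $\phi=0$ and $\delta=L$ always satisfy it. If a client acts as the server, one may take $\phi$ to be its loss. Then $\delta\ll L$ when its Hessian is close to the global one, however far apart the gradients are.

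In one *round*, the server sends a point $y$ to the clients and combines their replies into an estimate $\mathrm{Agg}(y)$ of $\nabla f(y)$. *Exact aggregation* means $\mathrm{Agg}(y)=\sum_ip_i\nabla f_i(y)$. To cover cheaper schemes as well, we use the following condition, in which $x_t$ is the server's current $\tau$-sparse model.

**Assumption 3 (Aggregation error).** Let $\vartheta=10^{-6}c^{-2}$. There is $\xi\ge0$ such that every call satisfies
$$\mathbb E\big[\|\mathrm{Agg}(y)-\nabla f(y)\|_*^2\,\big|\,\text{past}\big]\le\vartheta\mu^2\big(\|y-x^*\|^2+\|x_t-x^*\|^2\big)+\xi^2.$$

Exact aggregation satisfies this with $\xi=0$. Section IV verifies it for other schemes.

## III. Accelerated Federated Gradient Matching Pursuit

The basic routine is Algorithm 1, which needs no communication. Each iteration shrinks the current point and adds the part of the negative gradient carried by $2\tau$ atoms. The routine returns two points. The first has a small objective value, and the linearization at the second certifies this.

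> **Algorithm 1.** Relaxed pursuit $\mathrm{RP}(\Phi,M,K)$
>
> **Initialize:** $q_0=0$.
>
> **For** $k=1,\dots,K$:
> 1. $\gamma_k=2/(k+1)$ and $b_k=(1-\gamma_k)q_{k-1}$.
> 2. $\Gamma_k=\mathrm{head}(\nabla\Phi(b_k))$ and $h_k=-M^{-1}P_{\Gamma_k}\nabla\Phi(b_k)$.
> 3. $q_k=b_k+h_k$ and $\psi_k=\ell_\Phi(0;b_k)-\frac{M}{4\gamma_k}\|h_k\|^2$.
>
> **Output:** $(q_K,b_{k^*})$, where $k^*$ maximizes $\psi_k$ over the integers $\alpha^2K/16\le k\le K$.

AccFedGradMP runs in epochs of $R$ steps. A step first applies Algorithm 1 to the surrogate, corrected by an aggregated gradient. It then uses a second aggregated gradient to update a momentum variable, which Algorithm 1 also keeps sparse. The model is pruned once per epoch. The parameters are
$$R=\big\lceil72\sqrt{c\delta/\mu}\big\rceil,\qquad M=\lceil L/\delta\rceil,\qquad s=2\tau\big(1+(M+1)R^2\big)=O(c\kappa\tau),\tag{4}$$
and the weights are
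$$a_r=\frac r{8\delta},\qquad A_r=\sum_{j\le r}a_j=\frac{r(r+1)}{16\delta},\qquad\theta_r=\frac{a_r}{A_r}=\frac2{r+1},\qquad\pi_r=\frac{a_r}{A_R}.$$

> **Algorithm 2.** AccFedGradMP
>
> **Input:** a $\tau$-sparse vector $x_0$ and the number of epochs $T\ge1$.
>
> **For** $t=0,\dots,T-1$:
> - Set $v_0=x_t$ and $z_0=0$.
> - **For** $r=1,\dots,R$, writing $X_r(x)=(1-\theta_r)v_{r-1}+\theta_r(x_t+x)$:
>   1. $y_r=X_r(z_{r-1})$ and $g_r=\mathrm{Agg}(y_r)$.
>   2. $\Phi_r(x)=A_r\big[\phi(X_r(x))+\langle g_r-\nabla\phi(y_r),X_r(x)\rangle\big]+\frac14\|x-z_{r-1}\|^2$.
>   3. $(q_r,b_r)=\mathrm{RP}(\Phi_r,M,MR)$ and $v_r=X_r(q_r)$.
>   4. $y_r'=X_r(b_r)$, $g_r'=\mathrm{Agg}(y_r')$ and $w_r=\nabla\Phi_r(b_r)-a_rg_r'$.
>   5. $(q_r',z_r)=\mathrm{RP}\big(\frac12\|\cdot-z_{r-1}-w_r\|^2,\,1,\,R\big)$.
> - Set $x_{t+1}=\mathrm{prune}\big(\sum_r\pi_ry_r'\big)$ and $\hat x_t=v_R$.
>
> **Output:** $x_T$ and $\hat x_0,\dots,\hat x_{T-1}$.

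An epoch uses $2R$ rounds and $(M+1)R^2=O(c\kappa)$ calls to $\mathrm{head}$. With exact aggregation, each client computes one gradient per round.

### A. Linear Convergence of AccFedGradMP

We analyze in turn one call of Algorithm 1, one step, and one epoch.

**Lemma 1.** *Let $K\ge4$ and $(q,b)=\mathrm{RP}(\Phi,M,K)$. Suppose that $0\le\mathcal B_\Phi(x,y)\le\frac M2\|x-y\|^2$ on a subspace containing $h_1,\dots,h_K$. Then every $2\tau$-sparse $u$ satisfies*
$$\Phi(q)+\frac M{4K}\|q\|_\circ^2\le\ell_\Phi(u;b)+\frac{32M}{\alpha^4K}\|u\|^2.$$

*Proof.* The head guarantee gives $\|\nabla\Phi(b_k)\|_*\le M\|h_k\|/\alpha$. By (2) and Young's inequality, every $x$ in the span of $\mathcal A$ satisfies
$$\ell_\Phi(x;b_k)\ge\ell_\Phi(0;b_k)-\frac M\alpha\|h_k\|\|x\|_\circ\ge\psi_k-\frac{M\gamma_k}{\alpha^2}\|x\|_\circ^2.\tag{5}$$

Since $\langle\nabla\Phi(b_k),h_k\rangle=-M\|h_k\|^2$, smoothness gives $\Phi(q_k)\le\Phi(b_k)-\frac M2\|h_k\|^2$. Since $b_k=(1-\gamma_k)q_{k-1}$, convexity gives
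$$\Phi(b_k)=(1-\gamma_k)\ell_\Phi(q_{k-1};b_k)+\gamma_k\ell_\Phi(0;b_k)\le(1-\gamma_k)\Phi(q_{k-1})+\gamma_k\psi_k+\tfrac M4\|h_k\|^2.$$
Put $W_k=k(k+1)/2$, so that $W_k(1-\gamma_k)=W_{k-1}$ and $W_k\gamma_k=k$. Combine the two inequalities, multiply by $W_k/W_K$ and sum. With the weights $\omega_k=k/W_K$, which sum to one, we obtain
$$\Phi(q)+\frac M{4W_K}\sum_kW_k\|h_k\|^2\le\sum_k\omega_k\psi_k.$$

We also have $W_Kq=\sum_kW_kh_k$ and $\sum_kW_k=W_K(K+2)/3\le W_KK/2$. Each $h_k$ is $2\tau$-sparse, so the Cauchy–Schwarz inequality yields $\|q\|_\circ^2\le\frac K{2W_K}\sum_kW_k\|h_k\|^2$. Hence
$$\sum_k\omega_k\big(\psi_k-\Phi(q)\big)\ge\frac M{2K}\|q\|_\circ^2.\tag{6}$$

Next we discard the early indices. Apply (5) with $x=q$, and use $\ell_\Phi(q;b_k)\le\Phi(q)$ and $\omega_k\gamma_k\le4/K^2$. This shows that each term of the sum in (6) is at most $4M\|q\|_\circ^2/(\alpha^2K^2)$. The terms with $k<\alpha^2K/16$ therefore contribute at most $\frac M{4K}\|q\|_\circ^2$.

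The remaining terms contribute at least $\frac M{4K}\|q\|_\circ^2\ge0$, and their total weight lies in $(0,1]$. Thus $\psi_{k^*}-\Phi(q)\ge\frac M{4K}\|q\|_\circ^2$. To finish, apply (5) with $k=k^*$ and $x=u$, noting that $\gamma_{k^*}\le32/(\alpha^2K)$. ∎

For the next two lemmas, suppose that Assumptions 1 and 2 hold at the order $s$ in (4), and fix an epoch $t$. Write
$$u=x^*-x_t,\quad D=\|u\|,\quad\Delta_r=f(v_r)-f(x^*),\quad e_r=g_r-\nabla f(y_r),\quad e_r'=g_r'-\nabla f(y_r'),$$
$$U_r=\|y_r'-x^*\|^2+\tfrac12\|y_r-y_r'\|^2.$$
The vector $u$ is $2\tau$-sparse.

Let $\mathcal V$ be spanned by the atoms representing $x_t$ and $x^*$, together with all atoms selected by Algorithm 1 during the epoch. There are at most $s$ of them, so both assumptions hold throughout $\mathcal V$. This subspace contains all iterates of Algorithm 1 and all $v_r,z_r,y_r,y_r'$, and each $X_r$ maps it into itself. The two lemmas hold for every realization of the errors.

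**Lemma 2.** *For $1\le r\le R$,*
$$\begin{aligned}A_r\Delta_r-A_{r-1}\Delta_{r-1}+\frac{\mu a_r}2U_r+\frac{\|q_r\|_\circ^2+\|q_r'\|_\circ^2}{4R}\le{}&\frac12\|u-z_{r-1}\|^2-\frac12\|u-z_r\|^2+\frac{64D^2}{\alpha^4R}\\&+a_r\langle e_r,q_r'-q_r\rangle+a_r\langle e_r',u-q_r'\rangle.\end{aligned}$$

*Proof.* We drop the index $r$ from $q,q',b,y,y',w,e,e'$ and write $z=z_{r-1}$. Define
$$\Psi(x)=\tfrac14\|x-z\|^2-A_r\mathcal B_{f-\phi}(X_r(x),y).$$
Expanding the last term shows that
$$\Phi_r(x)=A_rf(X_r(x))+\Psi(x)+a_r\langle e,x\rangle+\text{constant}.\tag{7}$$
In particular, $w=\nabla\Psi(b)+a_r(e-e')$.

The map $X_r$ scales distances by $\theta_r$, and $A_r\theta_r^2\le1/(4\delta)$. Assumption 2 therefore gives
$$\tfrac18\|x-x'\|^2\le\mathcal B_\Psi(x,x')\le\tfrac38\|x-x'\|^2\qquad(x,x'\in\mathcal V).\tag{8}$$
Because $\Psi(z)=0$ and $\nabla\Psi(z)=0$, it follows that $0\le\Psi(x)\le\frac38\|x-z\|^2$ on $\mathcal V$. By (7), (8) and Assumption 1, we also have on $\mathcal V$
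$$0\le\mathcal B_{\Phi_r}(x,x')\le\Big(\frac L{8\delta}+\frac38\Big)\|x-x'\|^2\le\frac M2\|x-x'\|^2.$$
So Lemma 1 applies to line 3 of Algorithm 2. Using (7) and $\Psi(q)\ge0$, it gives
$$A_rf(v_r)+\frac{\|q\|_\circ^2}{4R}\le A_r\ell_f(X_r(u);y')+\ell_\Psi(u;b)+a_r\langle e,u-q\rangle+\frac{32D^2}{\alpha^4R}.\tag{9}$$

We bound the two linearizations separately. Since $A_rX_r(u)=A_{r-1}v_{r-1}+a_rx^*$, Assumption 1 gives
$$A_r\ell_f(X_r(u);y')\le A_{r-1}f(v_{r-1})+a_rf(x^*)-\frac{\mu a_r}2\|y'-x^*\|^2.\tag{10}$$
For the second one, (8) and $\|b-z\|^2\le2\|q'-z\|^2+2\|q'-b\|^2$ give
$$\begin{aligned}\ell_\Psi(u;b)&=\Psi(q')-\mathcal B_\Psi(q',b)+\langle\nabla\Psi(b),u-q'\rangle\\&\le\tfrac38\|q'-z\|^2-\tfrac18\|q'-b\|^2+\langle\nabla\Psi(b),u-q'\rangle\\&\le\tfrac12\|q'-z\|^2-\tfrac1{16}\|b-z\|^2+\langle w,u-q'\rangle-a_r\langle e-e',u-q'\rangle.\end{aligned}\tag{11}$$

Now apply Lemma 1 to line 5. The linearization of that quadratic at $z_r$, evaluated at $u$, equals its value at $u$ minus $\frac12\|u-z_r\|^2$. After expanding the squares, we get
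$$\tfrac12\|q'-z\|^2+\langle w,u-q'\rangle+\frac{\|q'\|_\circ^2}{4R}\le\tfrac12\|u-z\|^2-\tfrac12\|u-z_r\|^2+\frac{32D^2}{\alpha^4R}.\tag{12}$$

Finally, $y'-y=\theta_r(b-z)$ and $\mu a_r\theta_r^2\le\delta A_r\theta_r^2\le\frac14$. Hence $\frac1{16}\|b-z\|^2\ge\frac{\mu a_r}4\|y-y'\|^2$. Adding (9)–(12) and using this bound proves the lemma. ∎

**Lemma 3.** *Let $\lambda=1/A_R$, $G=\|\nabla f(x^*)\|_*$, $\bar U=\sum_r\pi_rU_r$ and $\mathcal E=\sum_r\pi_r(\|e_r\|_*^2+\|e_r'\|_*^2)$. Then*
$$\max\Big\{\Delta_R,\,-\frac{8G^2}\lambda\Big\}+\frac\mu2\bar U\le\frac{65\lambda}{\alpha^4}D^2+\frac8\lambda\mathcal E.$$

*Proof.* Sum Lemma 2 over $r$ and multiply by $\lambda$. Using $A_0=0$, $z_0=0$, $\pi_r\le2/R$ and (2), we obtain
$$\begin{aligned}\Delta_R+\frac\mu2\bar U+\frac\lambda8\sum_r\pi_r\big(\|q_r\|_\circ^2+\|q_r'\|_\circ^2\big)\le{}&\lambda\Big(\frac12+\frac{64}{\alpha^4}\Big)D^2\\&+\sum_r\pi_r\Big[\|e_r\|_*\big(\|q_r\|_\circ+\|q_r'\|_\circ\big)+\|e_r'\|_*\big(D+\|q_r'\|_\circ\big)\Big].\end{aligned}$$
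Apply $xy\le\frac4\lambda x^2+\frac\lambda{16}y^2$ to the four products in the bracket. The recursion for $v_r$ gives $v_R-x_t=\sum_r\pi_rq_r$, so $\|v_R-x_t\|_\circ^2\le\sum_r\pi_r\|q_r\|_\circ^2$. Therefore
$$\Delta_R+\frac\mu2\bar U+\frac\lambda{16}\|v_R-x_t\|_\circ^2\le\lambda\Big(\frac9{16}+\frac{64}{\alpha^4}\Big)D^2+\frac8\lambda\mathcal E.\tag{13}$$
This proves the claim for the first entry of the maximum. For the second, convexity of $f$ on $\mathcal V$ and the same elementary inequality give
$$\Delta_R\ge\langle\nabla f(x^*),v_R-x_t-u\rangle\ge-G\big(\|v_R-x_t\|_\circ+D\big)\ge-\frac{8G^2}\lambda-\frac\lambda{16}\big(\|v_R-x_t\|_\circ^2+D^2\big).$$
Substituting this into (13) completes the proof. ∎

We can now state the main result.

**Theorem 4.** *Let $x^*$ be any $\tau$-sparse vector. Suppose that Assumptions 1 and 2 hold at the order $s=O(c\kappa\tau)$ given in (4), and that Assumption 3 holds. After $T$ epochs of Algorithm 2, that is, after $2RT=O(T\sqrt{c\delta/\mu})$ rounds, the $\tau$-sparse model $x_T$ satisfies*
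$$\mathbb E\|x_T-x^*\|^2\le2^{-T}\|x_0-x^*\|^2+\frac{Cc^2}{\mu^2}\Big(\|\nabla f(x^*)\|_*^2+\xi^2\Big).$$
*With exact aggregation, the algorithm is deterministic and $\xi=0$.*

*Remark 2 (Interpretation of Theorem 4).* Consider exact aggregation. If $\nabla f(x^*)=0$, then $x_T$ converges to $x^*$ however large the gradients $\nabla f_i(x^*)$ are. This includes the example in Section I.

For sparse linear regression in the standard basis, let $x^*$ be the true signal. Assume normalized features, independent sub-Gaussian noise and $n_{\rm tot}$ samples in total. Then with high probability
$$\|\nabla f(x^*)\|_*^2\le2\tau\|\nabla f(x^*)\|_\infty^2=O(\tau\log n/n_{\rm tot}).$$
This is the pooled-data rate, and it holds even if each client has a single sample.

*Remark 3 (Comparison with FedGradMP).* With exact projections, the residual in [1, Theorem 5] contains $\sum_ip_i\max_{|\Omega|=4\tau}\|P_\Omega\nabla f_i(x^*)\|^2$, in addition to the mini-batch variances. By Jensen's inequality, $\|\nabla f(x^*)\|_*^2$ is never larger than this sum. It can vanish while the sum is arbitrarily large.

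There are three costs.

- The order $4\tau$ becomes $O(\kappa\tau)$, with an unoptimized constant of about $10^5$. Section IV-C shows that order $4\tau$ suffices in the well-conditioned range.
- The algorithm needs bounds on $\mu$, $L$ and $\delta$.
- We measure inexact gradient projections by the head factor $\alpha$. This includes the case $\eta_1=1$ of [1], but it is not comparable with their condition for $\eta_1>1$, which we do not treat.

*Proof of Theorem 4.* We first note that all expectations below are finite. The functions $f$ and $\Psi$ are convex and smooth on $\mathcal V$, so their gradients projected onto $\mathcal V$ are Lipschitz there. By (7), each iterate is then bounded by a deterministic multiple of $G+\|x^*\|+\|x_0\|$ plus the sum of the $\|\cdot\|_*$ seminorms of the earlier errors. Square integrability follows from Assumption 3 by induction over the rounds.

Since $c\delta/\mu\ge4$, the choice of $R$ gives $72^2c\delta/\mu\le R(R+1)\le72.5\cdot73\,c\delta/\mu$. Hence
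$$\frac\mu{331c}\le\lambda\le\frac\mu{324c},\qquad\vartheta\mu^2\le\frac{\lambda^2}8.\tag{14}$$

Write $D_t=\|x_t-x^*\|$. We have $\|y_r'-x^*\|^2\le U_r$ and
$$\|y_r-x^*\|^2\le3\|y_r'-x^*\|^2+\tfrac32\|y_r-y_r'\|^2=3U_r.$$
So Assumption 3 and (14) imply
$$\frac8\lambda\mathbb E\mathcal E\le4\lambda\,\mathbb E\bar U+2\lambda\,\mathbb ED_t^2+\frac{16\xi^2}\lambda.$$
Taking expectations in Lemma 3 gives
$$\mathbb E\max\Big\{f(\hat x_t)-f(x^*),-\frac{8G^2}\lambda\Big\}+\Big(\frac\mu2-4\lambda\Big)\mathbb E\bar U\le\frac{67\lambda}{\alpha^4}\mathbb ED_t^2+\frac{16\xi^2}\lambda.$$

By (3) and Jensen's inequality, $D_{t+1}^2\le(1+\eta)^2\bar U$. Let $\beta=2\mu/(9(1+\eta)^2)$. From (14) we get $\frac\mu2-4\lambda\ge\frac49\mu$ and $67\lambda/\alpha^4\le\beta$. Therefore
$$\mathbb E\max\Big\{f(\hat x_t)-f(x^*),-\frac{8G^2}\lambda\Big\}+2\beta\,\mathbb ED_{t+1}^2\le\beta\,\mathbb ED_t^2+\frac{16\xi^2}\lambda.\tag{15}$$
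The second entry of the maximum yields
$$\mathbb ED_{t+1}^2\le\frac12\mathbb ED_t^2+\frac{4G^2+8\xi^2}{\beta\lambda}.$$
Since $1/(\beta\lambda)\le1490c^2/\mu^2$, iterating this inequality proves the theorem. ∎

The same run also controls the objective value. One extra round, in which the clients report function values, identifies the best of $\hat x_0,\dots,\hat x_{T-1}$.

**Corollary 5.** *In the setting of Theorem 4, let $\hat x$ minimize $f$ over $\hat x_0,\dots,\hat x_{T-1}$. Then $\hat x$ is $s$-sparse and*
$$\mathbb Ef(\hat x)\le f(x^*)+2^{-T}\mu\|x_0-x^*\|^2+Cc\,\xi^2/\mu.$$

The proof is in the Appendix. In contrast with [1, Corollary 6], the bound has no gradient term when aggregation is exact.

*Remark 4 (The centralized case).* Take $N=1$, $\phi=0$ and exact projections. Corollary 5 then gives, deterministically, an $O(\kappa\tau)$-sparse $\hat x$ with $f(\hat x)\le f(x^*)+\epsilon$ after
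$$O\big(\sqrt\kappa\,\log(2+\mu\|x_0-x^*\|^2/\epsilon)\big)$$
evaluations of $f$ and $\nabla f$. The corresponding bounds in [7, Theorem 1] and [9, Theorem 1.1] are linear in $\kappa$. The number of thresholding operations remains $O(\kappa\log(1/\epsilon))$, as in those works. With rank-one atoms, the same statement holds for matrices of rank $O(\kappa\tau)$.

## IV. Discussion and Extensions

The points sent by the server are always $s$-sparse, but exact aggregation requires dense replies from all clients. To reduce this cost, we use the smoothness hypothesis of [1] at order $s$.

**Assumption 4.** Each $f_i=\mathbb E_jg_{i,j}$ is a finite average of mini-batch losses, and $\|\nabla g_{i,j}(x)-\nabla g_{i,j}(y)\|\le\rho_{i,j}\|x-y\|$ for the pairs $x,y$ in Assumption 1.

We set
$$\rho^2=\sum_ip_i\mathbb E_j\rho_{i,j}^2,\qquad H=\frac{\rho^2}{\vartheta\mu^2}=O(c^2\rho^2/\mu^2).$$

### A. Compressed messages and mini-batches

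We consider two kinds of replies.

*Sketched replies.* This scheme combines linear sketching [27] with variance reduction [28]. Each client computes $\nabla f_i(x_t)$ once per epoch. In each round it draws $B$ independent mini-batches $j_1,\dots,j_B$, independently of the other clients, and forms
$$\hat g_i=\nabla f_i(x_t)+\frac1B\sum_{l=1}^B\big(\nabla g_{i,j_l}(y)-\nabla g_{i,j_l}(x_t)\big).$$
It sends $S\hat g_i$, where $S\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries and is drawn afresh each round from shared randomness. The server sets $\mathrm{Agg}(y)=S^T\sum_ip_iS\hat g_i$.

*Sparse replies.* Starting from $r_0=\nabla f_i(y)$, the client computes $h_j=P_{\mathrm{head}(r_{j-1})}r_{j-1}$ and $r_j=r_{j-1}-h_j$ for $j=1,\dots,J$. It picks $j$ with the smallest $\|h_j\|$ and sends the $2\tau J$-sparse vector $r_0-r_{j-1}$. The server takes the weighted average.

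**Theorem 6.** *Suppose that Assumptions 1, 2 and 4 hold. Then Assumption 3 holds, and hence so do Theorem 4 and Corollary 5, in each of the following cases.*

*(a) Sketched replies are used, the dictionary has finite size $d\ge2\tau$, $B\ge8H\max_ip_i$, and $m\ge256H\tau\ln(ed/\tau)$. In this case*
$$\xi^2=\frac{64\tau\ln(ed/\tau)}m\|\nabla f(x^*)\|^2.$$
*If the $\hat g_i$ are sent without sketching, the same $B$ gives $\xi=0$.*

*(b) Sparse replies are used with $J\ge4H/\alpha^2$. In this case*
$$\xi^2=\frac4{\alpha^2}\sum_ip_i\min\Big\{\|\nabla f_i(x^*)\|_*^2,\ \frac{\|\nabla f_i(x^*)\|^2}J\Big\}.$$

The proof is in the Appendix.

*Remark 5.* In (a), neither heterogeneity nor mini-batch variance enters the residual, and the batch size does not grow with time. If $\nabla f(x^*)=0$, convergence is exact with replies of $O(H\tau\log d)$ real numbers. For noisy problems some dependence on $m$ is to be expected, in view of the communication lower bounds in [29].

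Part (b) keeps the message format of FedGradMP. Its heterogeneity term is at most a constant multiple of the sum in Remark 3, and it tends to zero as $J$ grows.

### B. Client sampling and the impact of cohort size

Suppose that each round draws $N_0$ clients independently from the distribution $(p_i)$. Each draw returns the gradient at $y$ of one independently chosen mini-batch, and the server averages the replies. Let
$$\zeta_*^2=\sum_ip_i\|\nabla f_i(x^*)\|^2,\qquad\sigma_*^2=\sum_ip_i\mathbb E_j\|\nabla g_{i,j}(x^*)-\nabla f_i(x^*)\|^2.$$

**Theorem 7.** *Suppose that Assumptions 1, 2 and 4 hold and that $N_0\ge2H$. Then Assumption 3, and hence Theorem 4, holds with $\xi^2=2(\zeta_*^2+\sigma_*^2)/N_0$.*

The proof is in the Appendix. Here the heterogeneity term decays with the cohort size, whereas its coefficient in $\tilde\nu$ of [1, Theorem 8] does not.

### C. The well-conditioned case

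Suppose that the hypotheses of [1, Theorem 5] hold with $\eta_1=1$, and that every client's contraction factor there is below one. That factor is at least $2(1+\eta)^2(\kappa_i-1)$, where $\eta$ is their $\eta_2$. Averaging over clients gives Assumption 1 at order $4\tau$ with $\kappa\le\max_i\kappa_i$. Hence $(1+\eta)^2(\kappa-1)\le\frac12$.

In this range an epoch can be replaced by one head-and-tail thresholding step, as in [25]. We record this standard argument to show that the improved residual needs no larger order here.

**Theorem 8.** *Let $\alpha=1$. Suppose that Assumption 1 holds with $s=4\tau$ and $(1+\eta)^2(\kappa-1)\le\frac12$, and that Assumption 3 holds. Then the iteration*
$$g=\mathrm{Agg}(x_t),\qquad x_{t+1}=\mathrm{prune}\big(x_t-L^{-1}P_{\mathrm{head}(g)}g\big)$$
*satisfies the bound of Theorem 4 with $(3/4)^T$ in place of $2^{-T}$.*

The proof is in the Appendix. The aggregation schemes of Theorems 6 and 7 apply here with $s=4\tau$.

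### D. Optimality

*Residual error.* Take $\tau=1$ and $f(x)=\frac\mu2\|x-(1,1)\|^2$ on $\mathbb R^2$. Both $(1,0)$ and $(0,1)$ solve (1), and both have $\|\nabla f(x^*)\|_*=\mu$. Every point is at squared distance at least $1/2$ from one of them. So a bound valid for every solution cannot improve on $\|\nabla f(x^*)\|_*^2/\mu^2$ by more than a constant factor.

*Sparsity.* Assume the randomized exact-volume Small-Set Expansion Hypothesis, and fix $\gamma\in(0,1]$. By [10, Theorem 1.1], no randomized polynomial-time algorithm achieves $f(\hat x)\le f(x^*)+\epsilon$ with probability $2/3$ and sparsity $O(\kappa^{1-\gamma}\tau)$, even for least squares. The exponent of $\kappa$ in Corollary 5 is therefore conditionally optimal.

*Rounds.* The construction of Arjevani and Shamir [17] can be placed on $\tau$ coordinates. For $\delta>\mu$, let $\varrho=(\sqrt{\delta/\mu}-1)/(\sqrt{\delta/\mu}+1)$. Write $x(j)$ for the coordinates of $x$, set $x(0)=1$, and let
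$$f(x)=\frac\mu2\|x\|^2+\frac{\delta-\mu}8\Big[\sum_{j=1}^\tau\big(x(j)-x(j-1)\big)^2+(1-\varrho)x(\tau)^2\Big].$$
Use two equally weighted clients, both holding the term $\frac\mu2\|x\|^2$. The first, which acts as the server, holds twice the terms with odd $j$. The second holds twice the remaining terms. Assumptions 1 and 2 hold with $\phi=f_1$ and any $L\ge\delta$. The minimizer has $x^*(j)=\varrho^j$ for $j\le\tau$ and is zero elsewhere.

Consider methods started at zero in which a machine may use a coordinate only after it has appeared in a received message, or in the gradient of its own loss at a point it holds. Local computation is unlimited. This class contains Algorithm 2 with exact aggregation. Consecutive links of the chain belong to different machines, so after $r$ rounds only the first $2r+1$ coordinates can be nonzero. As long as $2r+1\le\tau/2$, any output $x$ therefore satisfies
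$$\|x-x^*\|^2\ge\tfrac12\varrho^{4r+2}\|x^*\|^2.$$
For large $\tau$ and $\delta\ge2\mu$, the order $\sqrt{\delta/\mu}\log(1/\epsilon)$ thus cannot be improved within this class.

## V. Conclusion

We have shown that sparse federated optimization over an arbitrary dictionary can be carried out at the accelerated rate known for unconstrained problems. The method needs restricted curvature only for the global loss, at an order linear in the condition number. With exact or sketched aggregation, client heterogeneity does not enter its error. Our constants are large, and we have not tested the method numerically. It remains open to reduce them, to adapt to unknown $\mu$, $L$ and $\delta$, and to determine whether compressed replies must grow quadratically in $\rho/\mu$.

## Appendix A. Proofs

*Proof of Corollary 5.* Each $\hat x_t$ lies in the subspace $\mathcal V$ of its epoch, so it is $s$-sparse. Use the first entry of the maximum in (15), multiply by $2^t$, and sum over $t<T$. The distance terms telescope, and $f(\hat x)\le f(\hat x_t)$ for each $t$. Hence
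$$(2^T-1)\big(\mathbb Ef(\hat x)-f(x^*)\big)\le\beta D_0^2+(2^T-1)\frac{16\xi^2}\lambda.$$
Now use $\beta/(2^T-1)\le2^{-T}\mu$ and (14). ∎

**Lemma 9.** *Let the dictionary have finite size $d\ge2\tau$, and let $S$ be as in Section IV-A. For every fixed $g$,*
$$\mathbb E\|S^TSg-g\|_*^2\le\chi\|g\|^2,\qquad\text{where }\chi=\frac{16\tau\ln(ed/\tau)}m.$$

*Proof.* Assume $\|g\|=1$, and let $P=I-gg^T$. The Gaussian objects $Sg$ and $SP$ are independent. Hence $S^TSg-g$ has the distribution of
$$(\|Sg\|^2-1)g+m^{-1/2}\|Sg\|\,PZ,$$
where $Z\sim\mathcal N(0,I)$ is independent of $Sg$. We have $\mathbb E\|Sg\|^2=1$ and $\mathbb E(\|Sg\|^2-1)^2=2/m$. Since $PZ=\mathbb E[Z\mid PZ]$, Jensen's inequality gives $\mathbb E\|PZ\|_*^2\le\mathbb E\|Z\|_*^2$. The expectation in the lemma is therefore at most $\frac2m(2+\mathbb E\|Z\|_*^2)$.

There are at most $(ed/2\tau)^{2\tau}$ sets $\Omega$ of size $2\tau$, and each satisfies $\mathbb E\exp(\|P_\Omega Z\|^2/4)\le2^\tau$. By Jensen's inequality again,
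$$\mathbb E\|Z\|_*^2\le4\ln\big(2^\tau(ed/2\tau)^{2\tau}\big)\le8\tau\ln(ed/\tau)-2.$$
This proves the claim. ∎

In the next two proofs, expectations are conditional on the past, and $Q=\|y-x^*\|^2+\|x_t-x^*\|^2$. Assumption 3 asks for the bound $\rho^2Q/H+\xi^2$. The points $y$, $x_t$ and $x^*$ lie in the span of a common set of at most $s$ atoms, so Assumption 4 applies to them.

*Proof of Theorem 6.* (a) Let $\hat g=\sum_ip_i\hat g_i$ and $p_{\max}=\max_ip_i$. Then $\mathbb E\hat g=\nabla f(y)$, and independence gives
$$\mathbb E\|\hat g-\nabla f(y)\|^2\le\frac{p_{\max}}B\rho^2\|y-x_t\|^2\le\frac{2p_{\max}}B\rho^2Q.$$
This proves the claim without sketching.

Since $\|\nabla f(y)\|^2\le2\rho^2Q+2\|\nabla f(x^*)\|^2$, we also have $\mathbb E\|\hat g\|^2\le4\rho^2Q+2\|\nabla f(x^*)\|^2$. Lemma 9 now yields
$$\begin{aligned}\mathbb E\|S^TS\hat g-\nabla f(y)\|_*^2&\le2\chi\,\mathbb E\|\hat g\|^2+2\,\mathbb E\|\hat g-\nabla f(y)\|^2\\&\le\Big(8\chi+\frac{4p_{\max}}B\Big)\rho^2Q+4\chi\|\nabla f(x^*)\|^2.\end{aligned}$$
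The conditions on $m$ and $B$ make the factor in parentheses at most $1/H$.

(b) Fix a client and any vector $a$. Since $\langle r_{j-1},h_j\rangle=\|h_j\|^2$ and $h_j$ is $2\tau$-sparse,
$$\|r_j-a\|^2=\|r_{j-1}-a\|^2-\|h_j\|^2+2\langle a,h_j\rangle\le\|r_{j-1}-a\|^2-\tfrac12\|h_j\|^2+2\|a\|_*^2.$$
Sum over $j$. For the selected index, the error $r_{j-1}$ of the reply then satisfies
$$\alpha^2\|r_{j-1}\|_*^2\le\|h_j\|^2\le\frac2J\|\nabla f_i(y)-a\|^2+4\|a\|_*^2.$$
Take the better of $a=\nabla f_i(x^*)$ and $a=0$. The right side is then at most
$$\frac4J\|\nabla f_i(y)-\nabla f_i(x^*)\|^2+4\min\Big\{\|\nabla f_i(x^*)\|_*^2,\frac{\|\nabla f_i(x^*)\|^2}J\Big\}.$$
Average over clients and use the convexity of $\|\cdot\|_*^2$. The squared aggregation error is at most $4\rho^2Q/(\alpha^2J)+\xi^2$, as required. ∎

*Proof of Theorem 7.* The replies are independent and have mean $\nabla f(y)$. Moreover, $\sum_ip_i\mathbb E_j\|\nabla g_{i,j}(x^*)\|^2=\zeta_*^2+\sigma_*^2$. Since $\|\cdot\|_*\le\|\cdot\|$,
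$$\mathbb E\|\mathrm{Agg}(y)-\nabla f(y)\|_*^2\le\frac1{N_0}\sum_ip_i\mathbb E_j\|\nabla g_{i,j}(y)\|^2\le\frac2{N_0}\big(\rho^2Q+\zeta_*^2+\sigma_*^2\big).$$
The claim follows from $N_0\ge2H$. ∎

*Proof of Theorem 8.* Here $c=(1+\eta)^2$. Let $u=x^*-x_t$, $e=g-\nabla f(x_t)$ and $h=-L^{-1}P_{\mathrm{head}(g)}g$. The points $x_t$, $x^*$ and $x_t+h$ lie in the span of $4\tau$ atoms. Because $\alpha=1$, the vector $h$ minimizes $\langle g,\cdot\rangle+\frac L2\|\cdot\|^2$ over $2\tau$-sparse vectors. Comparing it with $u$ and using Assumption 1, we get
$$f(x_t+h)\le f(x_t)+\langle g,u\rangle+\tfrac L2D_t^2-\langle e,h\rangle\le f(x^*)+\tfrac{L-\mu}2D_t^2+\langle e,u-h\rangle.$$

Put $E=\|h-u\|$ and $Z=(G+\|e\|_*)/\mu$. Assumption 1 also gives $f(x_t+h)\ge f(x^*)+\langle\nabla f(x^*),h-u\rangle+\frac\mu2E^2$. Since $\|u-h\|_\circ\le\|u\|+\|h\|\le2D_t+E$, it follows that
$$E^2\le(\kappa-1)D_t^2+2ZE+4ZD_t\le\frac{D_t^2}{2c}+\Big(\frac{E^2}5+5Z^2\Big)+\Big(\frac{D_t^2}{20c}+80cZ^2\Big).$$
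By (3), $D_{t+1}^2\le cE^2\le\frac{11}{16}D_t^2+107c^2Z^2$. Assumption 3 gives $\mathbb EZ^2\le4\vartheta\,\mathbb ED_t^2+2(G^2+\xi^2)/\mu^2$, and $428c^2\vartheta<\frac1{16}$. Hence
$$\mathbb ED_{t+1}^2\le\frac34\mathbb ED_t^2+\frac{214c^2(G^2+\xi^2)}{\mu^2}.$$
Iterating proves the theorem. ∎
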